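# Information-incorporated hierarchical heterogeneity analysis with high-dimensional Gaussian features: oracle rates in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised heterogeneity analysis divides patients into groups with different regression models, often with help from a list of previously reported genes. For a model in which known rough subgroups contain unknown sub-subgroups, Han, Zhang, Ma and Ren proved that a penalized objective has a consistent local minimizer. Their theorem needs fewer genes than subjects, assumes an accurate first-step estimator, and does not identify the minimizer. We construct a polynomial-time estimator that needs no initial value and allows nearly exponentially many genes. We assume Gaussian features with unknown well-conditioned covariance, sub-Gaussian errors independent of the features, a minimal signal condition, and boundedly many separated sub-subgroups of comparable size in each rough subgroup. The estimator finds the number of sub-subgroups and the active genes of each, and attains the minimax rate of the problem with known memberships and supports. If the prior list carries any fixed fraction of each contrast, the required sample size is linear, up to logarithms, in the sparsity and the length of the list. For an arbitrary list, a sample size quadratic in the sparsity, up to logarithms, suffices. All memberships are recovered when the separation grows faster than the sample size, and this order is necessary.

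**KEYWORDS** feature selection, heterogeneity analysis, hierarchy, method of moments, prior information

## 1 | INTRODUCTION

Patients with the same cancer can differ in how an outcome depends on imaging and molecular features. Supervised heterogeneity analysis seeks the groups within which this dependence is constant. A common tool is concave pairwise fusion [1,2], which has been extended to nested groupings defined by two types of data [3]. Han et al [4] added sparsity and, following the prior Lasso [5], a list of genes mined from the literature. With $q$ imaging features, $p$ genes and smallest group size $T_{\min}$, their main theorem gives a local minimizer with the correct groups and zeros and with error of order

$$\phi_n=(1-\tau)\{(q+p)\log T_{\min}/T_{\min}\}^{1/2},$$

where $\tau$ is the weight given to the prior.

However, that theorem requires $T_{\min}\gg(q+p)\log T_{\min}$, and its rate does not benefit from sparsity. The gain from the prior rests on an assumed error bound for the first step. Nothing ensures that an algorithm reaches the good local minimizer.

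The literature on mixtures of regressions has a related difficulty. Penalized likelihood theory concerns local or global optima of nonconvex criteria [6,7]. For two components with Gaussian features and errors, the penalized EM algorithm has error $\log n\,(s\log p/n)^{1/2}$ at sparsity $s$, given a good initial value and a large signal-to-noise ratio [8]. Recent algorithms handle many components without an initial value, at sample sizes polynomial in the ambient dimension [9,10]. In the sparse problem there is strong evidence that efficient methods need about $s^2$ observations in the worst case [11,12], although thresholding does better for two components whose effects do not cancel [12]. Ray et al [13] used side information in mixtures, including mixed regression with identity covariance. They assume linearly independent components and a given direction that singles one out, and their method does not exploit sparsity.

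In this article, we show that a partly correct gene list removes the quadratic requirement. Our contribution has three parts.

First, for Gaussian features and boundedly many separated sub-subgroups of comparable size per rough subgroup, we construct a polynomial-time estimator. Under a minimal signal condition it selects the model consistently and has error of order

$$\psi_n=\{(q+s+\log K_2)/T_{\min}\}^{1/2},$$

where $K_2$ is the total number of sub-subgroups (Theorem 1). Most of the list may be wrong, and most active genes may be missing from it.

Second, we prove that this rate, and our condition for recovering every membership, are optimal in order. We also give a low-degree lower bound for lists whose share of the signal vanishes (Theorem 2).

Third, in the fixed-design setting of [4], we obtain the rate $\psi_n$ for a local minimizer of the original objective, without assuming first-step accuracy or balanced groups (Proposition 1).

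## 2 | METHODS

### 2.1 | Data and model setting

For $i=1,\dots,n$ we observe a response $Y_i$ and features $W_i=(X_i^{\mathrm T},Z_i^{\mathrm T})^{\mathrm T}$, comprising $q\ge1$ imaging features and $p$ genes. The rough subgroups $\mathcal G_1,\dots,\mathcal G_{K_1}$ are known. The sub-subgroups $\mathcal T_1,\dots,\mathcal T_{K_2}$ form a fixed, unknown refinement of them. As in [4],

$$Y_i=X_i^{\mathrm T}\xi_{k_1}+Z_i^{\mathrm T}\alpha_k+\epsilon_i=W_i^{\mathrm T}\theta_k+\epsilon_i,\qquad i\in\mathcal T_k\subset\mathcal G_{k_1}.\tag{1}$$

Let $I$ index the imaging coordinates, let $\mathcal A_k$ be the support of $\alpha_k$, and let $S^{\mathrm p}$ be the nonrandom prior list of genes.

### 2.2 | Information-incorporated moment estimation

The inputs are an integer bound $\bar L$ on the number of sub-subgroups per rough subgroup and two tuning constants $\Lambda_1,\Lambda_2\ge1$. Each rough subgroup $\mathcal G$ is treated separately.

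Put $N=\lfloor|\mathcal G|/40\rfloor$ and draw 20 disjoint batches of $2N$ subjects at random. A batch has $N$ primary subjects, each paired with a partner whose feature vector is written $W_i'$. Sums within a batch run over its primary subjects. For the batch in use, let $\widehat\Sigma=N^{-1}\sum_iW_iW_i^{\mathrm T}$. For a homogeneous polynomial $f(y,w)$ of degree $r$, let

$$\widehat M_f(v)=\frac1{N\,r!}\sum_i f(Y_i,W_i)\,\mathrm{Re}\big[\{v^{\mathrm T}(W_i+\sqrt{-1}\,W_i')\}^r\big].\tag{2}$$

Define $\|u\|_\lambda=\sum_j\lambda_j|u_j|$, where

$$\lambda_j=0\ \ (j\in I),\qquad \lambda_j=\Lambda_2\sqrt{\frac{\log N}N}\ \ (j\in S^{\mathrm p}),\qquad \lambda_j=\Lambda_2\sqrt{\frac{\log(pN)}N}\ \ \text{otherwise}.$$

**Step 1: Information-guided step.**

(a) On batch 1, compute $\widehat B=(1+N^{-1}\sum_iY_i^2)^{1/2}$. Let $S$ be the union of $S^{\mathrm p}$ and the $\min(p,\lceil\sqrt N\rceil)$ genes with the largest $\widehat M_{y^2}(\mathbf e_j)$, where $\mathbf e_j$ is a coordinate vector.

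(b) On batch 2, restrict the quadratic form $\widehat M_{y^2}$ to vectors supported on $S$. Let $u_1,u_2,\dots$ be orthonormal eigenvectors for its $\min(\bar L,|S|)$ largest eigenvalues. Let $\mathcal V$ consist of the vectors $\sum_az^{a-1}u_a$, $z=1,\dots,\bar L^3$, each scaled to unit length.

(c) On batch 3, form the matrices $\widehat H_j(v)=(\widehat M_{y^{a+b}}(v)/\widehat B^{a+b})_{0\le a,b<j}$. Let $\widehat L$ be the largest $j\le\bar L$ with $\max_{v\in\mathcal V}\det\widehat H_j(v)>N^{-1/4}$, and fix a maximizing $v$ for $j=\widehat L$. Let $\hat t_1,\dots,\hat t_{\widehat L}$ be the roots of $z^{\widehat L}-\sum_{a<\widehat L}b_az^a$, where

$$\sum_{a=0}^{\widehat L-1}b_a\widehat M_{y^{a+r}}(v)=\widehat M_{y^{\widehat L+r}}(v),\qquad 0\le r<\widehat L.$$

**Surrogate losses.** The following construction takes pilot values $\bar\theta_1,\dots,\bar\theta_{\widehat L}$, a scale $h$, and three new batches. Write $[\cdot]_h$ for clipping to $[-h,h]$. On the first batch, set

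$$\tilde\theta_k=\bar\theta_k+v\,[\hat t_k-v^{\mathrm T}\widehat\Sigma\bar\theta_k]_h\big/(v^{\mathrm T}\widehat\Sigma v).$$

On the second, with $f_k(y,w)=\prod_{l\ne k}(y-w^{\mathrm T}\tilde\theta_l)^2$ and $g_k(y,w)=(y-w^{\mathrm T}\tilde\theta_k)f_k(y,w)$, set

$$\hat c_k=\nabla\big(\widehat M_{g_k}/\widehat M_{f_k}\big)(v).$$

The polynomials are held fixed in this differentiation. On the third, define

$$\mathcal L_{k,\omega}(\theta)=\tfrac12(\theta-\tilde\theta_k)^{\mathrm T}\widehat\Sigma(\theta-\tilde\theta_k)-\omega\,\hat c_k^{\mathrm T}\theta.\tag{3}$$

**Step 2: Information-incorporated step.**

(a) Build (3) from zero pilots, $h=\Lambda_1\widehat B$ and batches 4–6. Let $\theta_k^{\mathrm a}$ minimize $\mathcal L_{k,1}(\theta)+\widehat B\|\theta\|_\lambda$.

(b) Assign each primary subject of batch 7 to the $k$ minimizing $|Y_i-W_i^{\mathrm T}\theta_k^{\mathrm a}|$. Let $\theta_k^{\mathrm b}$ minimize

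$$N^{-1}\sum_{i\text{ assigned to }k}|Y_i-W_i^{\mathrm T}\theta|+\|\theta\|_\lambda\qquad\text{subject to }\|\theta-\theta_k^{\mathrm a}\|_2\le\widehat B.$$

(c) Build (3) from the pilots $\theta_k^{\mathrm b}$, $h=\Lambda_1$ and batches 8–10. For each $k$, start with $F=I$ and repeat the following $\lceil\log_2N\rceil+1$ times:

$$\hat\theta_k\leftarrow\arg\min_\theta\big\{\mathcal L_{k,\,1-|F|/N}(\theta)+\|\theta_{F^c}\|_\lambda\big\},\qquad F\leftarrow I\cup\{j:|\hat\theta_{kj}|>\Lambda_1\lambda_j\}.$$

Let $\hat\alpha_k$ be the gene part of $\hat\theta_k$, and let $\hat\xi$ be the average of the imaging parts. Let $\widehat K_2$ be the sum of $\widehat L$ over rough subgroups.

**Step 3: Assignment.** Run Steps 1 and 2 again on batches 11–20, and match the two sets of estimates by nearest distance. Assign each subject to the regression with the smallest absolute residual, using a run in which that subject took no part. This gives the sets $\widehat{\mathcal T}_k$. If any operation above is undefined, an arbitrary output is returned.

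*Remark* 1. The list is used to find one direction $v$ along which the sub-subgroups differ. Along $v$, the factor $f_k$ nearly cancels every sub-subgroup except the $k$th, so (3) behaves like a least squares loss for $\mathcal T_k$. The partners in (2) remove all dependence of the mean on the error distribution, without knowledge of the covariance. The factor $1-|F|/N$ removes a bias of order $s/N$, which can exceed the selection threshold when $s$ is well above $\sqrt N$.

*Remark* 2. Several ingredients are borrowed. Solving a projected mixture by moment matrices and then lifting the solution is due to Lindsay and Basak [14]. Doss et al [15] combine spectral reduction with one-dimensional moments, and Step 1(a) resembles diagonal thresholding [16]. Auxiliary Gaussian vectors stand in for Hermite polynomials in [9,17], and products of residuals appear in generalized principal component analysis [18]. Step 2(c) is multi-stage convex relaxation [19], with an adjustment in the spirit of [20].

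### 2.3 | Computation

For each rough subgroup, a run requires sample moments, one eigendecomposition, the roots of one polynomial of degree at most $\bar L$, and $O(\bar L\log N)$ convex programs of polynomial size. The cost is polynomial in $(n,q,p)$, under the usual convention that these standard problems are solved exactly. The sparsity, covariance and error distribution are not inputs.

## 3 | STATISTICAL PROPERTIES

Define $T_{\min}=\min_k|\mathcal T_k|$, $m=|S^{\mathrm p}|$, $s=\max_k|\mathcal A_k|$ and $s_0=\max_k|\mathcal A_k\setminus S^{\mathrm p}|$. A *contrast* is a difference $\alpha_k-\alpha_l$ between two sub-subgroups of the same rough subgroup. Let $d_n$ be the smallest Euclidean norm of a contrast. Below, $\kappa,c_0,\rho$ and $\bar L$ are fixed positive constants.

**Condition 1.** The $W_i$ are independent. Within each rough subgroup they follow $N(0,\Sigma)$, where $\Sigma$ may depend on the subgroup and has eigenvalues in $[1/\kappa,\kappa]$.

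**Condition 2.** The vector $\epsilon$ is independent of the features, and $\Pr(|a^{\mathrm T}\epsilon|>\|a\|_2x)\le2e^{-c_0x^2}$ for all $a\in\mathbb R^n$ and $x>0$.

**Condition 3.** In each rough subgroup $\mathcal G$, every sub-subgroup has at least $|\mathcal G|/\bar L$ subjects. Every contrast has norm at least $\rho B_{\mathcal G}$, where $B_{\mathcal G}=1+\max_{\mathcal T_k\subset\mathcal G}\|\theta_k\|_2$.

**Condition 4.** $T_{\min}\gg K_2+q+m\log T_{\min}+(1+s_0)\log(pT_{\min})$.

**Condition 5.** At least one of the following holds.

(i) Every contrast $\delta$ satisfies $\|\mathrm{Cov}(Z_{S^{\mathrm p}},Z^{\mathrm T}\delta)\|_2\ge\rho\|\delta\|_2$ in its rough subgroup.

(ii) $T_{\min}\gg s(s+\log T_{\min})\log(pT_{\min})$.

Condition 1 is the design assumption of [8]. The tail bound in Condition 2 is that of [4], and it permits dependent errors with different distributions. Condition 3 allows rough subgroups of very different sizes, linearly dependent coefficient vectors, and a signal-to-noise ratio that is a small constant or diverges at any speed. For $\Sigma$ equal to the identity, Condition 5(i) says that the list holds a fraction $\rho^2$ of the squared norm of each contrast. Condition 5(ii) asks nothing of the list. When $T_{\min}\gg K_2+(q+p)\log T_{\min}$, as in [4], listing all genes makes Conditions 4 and 5(i) automatic.

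Let $\widehat{\mathcal E}$ be the set of subjects misassigned in Step 3. Let $\mathcal E^*$ be the set misassigned when the same rule uses the true coefficients.

**Theorem 1.** *Assume Conditions 1–5. Let $\Lambda_1$ be a sufficiently large constant depending on $(\kappa,c_0,\rho,\bar L)$, and let $\Lambda_2$ be a sufficiently large constant depending on these and $\Lambda_1$. Suppose that $|\alpha_{kj}|\ge3\Lambda_1\lambda_j$ for all $k$ and $j\in\mathcal A_k$. Then, as $n\to\infty$ and after renumbering the estimated sub-subgroups:*

1. *(Estimation)* $\max_{k_1}\|\hat\xi_{k_1}-\xi_{k_1}\|_2+\max_k\|\hat\alpha_k-\alpha_k\|_2=O_p(\psi_n)$.
2. *(Variable selection)* $\Pr\{\mathrm{supp}(\hat\alpha_k)=\mathcal A_k\text{ for all }k\}\to1$.
3. *(Subgroup number)* $\Pr(\widehat K_2=K_2)\to1$.
4. *(Heterogeneous structure)* $|\widehat{\mathcal E}\setminus\mathcal E^*|=O_p(n\psi_n/d_n)$ *and* $|\widehat{\mathcal E}|=O_p(n/d_n)$. *In particular, if $d_n\gg n$, then* $\Pr(\widehat{\mathcal T}_k=\mathcal T_k\text{ for all }k)\to1$.

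The list helps in two ways. It replaces the quadratic requirement of Condition 5(ii) by the linear one of Condition 4. It also lowers the required effect size of a listed gene from order $\{\log(pT_{\min})/T_{\min}\}^{1/2}$ to order $(\log T_{\min}/T_{\min})^{1/2}$. Compared with [8], the minimal signal condition and Condition 5 take the place of a good initial value and a large signal-to-noise ratio. The number of components and the error law are unknown, supports are recovered exactly, and the rate has no factor $\log p$ or $\log n$.

**Theorem 2.** *Let the features and errors be independent standard normal variables. There is an absolute constant $c>0$ for which the following hold.*

1. *(Rate) Let $s\ge1$ and $\psi_n\to0$, and let each rough subgroup contain two sub-subgroups of size $T_{\min}$. There is a family of coefficients satisfying Conditions 3 and 5(i), with $\mathcal A_k=S^{\mathrm p}$ and all nonzero gene effects at least 1 in magnitude, with this property. Every estimator, even given the memberships, has loss at least $c\psi_n$ with probability at least $1/2$ at some member of the family. The loss is that of Theorem 1(1).*
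2. *(Memberships) Let $K_1=1$, $K_2=2$ and $d_n\ge1$, and draw memberships by independent fair coins. No procedure, even given the coefficients, recovers the partition with probability above $(1-c/d_n)^{n-1}$.*
3. *(Weak lists) Let $K_1=1$ and $K_2=2$, with fair-coin memberships, $\xi_1=0$, $S^{\mathrm p}=\{1\}$ and $p>s^2$. Let $\alpha_1=-\alpha_2=\rho_n\mathbf e_1+u$, where $0<\rho_n\le1$ and $u$ equals $s^{-1/2}$ on a uniformly random set of $s$ unlisted genes and zero elsewhere. Let $\mathbb P$ be the law of the data, and let $\mathbb Q$ be the law after the unlisted genes are replaced by independent copies. If $n\ll\min\{s/(\rho_n^2D),\,s^2/D^2\}$, then*
$$|\mathrm E_{\mathbb P}f-\mathrm E_{\mathbb Q}f|\le o(1)\,(\mathrm{Var}_{\mathbb Q}f)^{1/2}$$
*uniformly over $f\in L^2(\mathbb Q)$ that are polynomials of degree at most $D$ in the unlisted genes.*

By part 1, no choice of $\tau$ in [4] can improve uniformly on $\psi_n$, even with a perfect list. By part 2, the condition $d_n\gg n$ cannot be relaxed. Part 3 adapts the low-degree method [12,21] to a prior list. It shows that when $\rho_n$ is a negative power of $s$, statistics of polylogarithmic degree cannot separate $\mathbb P$ from $\mathbb Q$ at nearly linear sample size. It is not a lower bound for all efficient algorithms.

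*Remark* 3. Guarantees for an estimator need more than the bounded, well-conditioned fixed design of [4]. Take $q=1$, $p=2$ and two equal sub-subgroups, in each of which $W_i$ equals the three coordinate vectors equally often. The gene coefficients $\{(1,1),(0,0)\}$ and $\{(1,0),(0,1)\}$ give identical data once the subjects with $Z_i=(0,1)^{\mathrm T}$ exchange memberships.

The existence statement of [4] can nevertheless be sharpened in its own setting. Let $P(t;\mu)$ be nondecreasing and concave in $t$, constant for $t\ge a\mu$, with $P(0;\mu)=0$ and $P'(0+;\mu)=\mu$. For $\beta_i$ constant on rough subgroups, put

$$Q(\beta,\gamma;y,S)=\frac12\sum_i(y_i-X_i^{\mathrm T}\beta_i-Z_i^{\mathrm T}\gamma_i)^2+\sum_i\sum_{j\notin S}P(|\gamma_{ij}|;\mu_1)+\sum_{k_1}\sum_{\substack{i<l\\ i,l\in\mathcal G_{k_1}}}P(\|\gamma_i-\gamma_l\|_2;\mu_2).$$

The two objectives of [4] are $Q_1=Q(\cdot;Y,S^{\mathrm p})$ and $Q_2=Q(\cdot;(1-\tau)Y+\tau\widehat Y^{\mathrm p},\emptyset)$, where $\widehat Y^{\mathrm p}$ is the first-step fit. Let $b_n$ be the smallest nonzero $|\alpha_{kj}|$.

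**Proposition 1.** *Let the design be fixed and assume Condition 2. Suppose that each matrix $|\mathcal T_k|^{-1}\sum_{i\in\mathcal T_k}W_iW_i^{\mathrm T}$ has uniformly bounded diagonal, and that its block on $I\cup\mathcal A_k\cup S^{\mathrm p}$ has eigenvalues uniformly bounded away from zero. Suppose that $d_n\gg\{\log(2K_2)/T_{\min}\}^{1/2}$ and*

$$\sqrt{\frac{\log(2pK_2)}{T_{\min}}}\ll\mu_1\le\frac{b_n}{a+1},\qquad\frac{\max_i\|Z_i\|_2\sqrt{\log n}}{T_{\min}}\ll\mu_2\le\frac{d_n}{a+1}.$$

*For any nonrandom $\tau\in[0,1)$, the following holds with probability tending to one. The least squares fit of (1) with the true partition and gene sets $\mathcal A_k\cup S^{\mathrm p}$ is a local minimizer of $Q_1$. With this first step, the fit with gene sets $\mathcal A_k$ is a local minimizer of $Q_2$ and has the true supports and partition. The error of the latter fit is $O_p(\psi_n)$.*

For fixed $\tau$, these assumptions follow from those of [4], except that $a+1$ replaces $a$ and $a+1/2$ in the upper bounds on the tuning parameters. The resulting minimizer of $Q_2$ depends on neither $\tau$ nor the list. All proofs are in the Supporting Information.

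## 4 | DISCUSSION

We have shown that, for Gaussian features and separated sub-subgroups, a list holding a fixed fraction of each contrast permits estimation at the oracle rate in polynomial time and at nearly linear sample size.

Theorem 1 is more restrictive than [4] in three respects: the features are Gaussian, each rough subgroup has boundedly many sub-subgroups, and contrasts are comparable to the coefficient norms and bounded away from zero. Proposition 1 has none of these restrictions but gives only existence. The tuning constants in Theorem 1 depend on the constants in the conditions, and we have not optimized them or the number of batches. We report no numerical study. Data-driven tuning, removal of sample splitting, and non-Gaussian features are left for further work.

## SUPPORTING INFORMATION

### S1 | Preliminaries

Fix one rough subgroup and one run. Number its sub-subgroups $1,\dots,L$ and write $B=B_{\mathcal G}$. Constants $c,C$ depend on $(\kappa,c_0,\rho,\bar L)$. From Lemma 6 on they may also depend on $\Lambda_1$, but never on $\Lambda_2$. All $o(\cdot)$ terms are uniform over subgroups, and $n$ is large.

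Since $N\ge T_{\min}/80$, Condition 4 gives $q+m\log N+(1+s_0)\log(pN)=o(N)$. Hence, for $A=I\cup\mathcal A_k$,

$$|A|=o(N),\qquad\varrho_0:=\Big(\sum_{j\in A}\lambda_j^2\Big)^{1/2}=o(1).$$

Call an event *typical* if its probability is at least $1-C/N$. Let $\pi_k$ be the proportion of $\mathcal T_k$ among the primary subjects of the batch in use. By Hoeffding's inequality for sampling without replacement, typically $\pi_k\ge1/(2\bar L)$ in every batch.

There are at most $(2e|\mathcal G|/j)^j$ signed subsets of $\mathcal G$ of size $j$. By Condition 2 and a union bound, the $j$th largest $|\epsilon_i|$ in $\mathcal G$ is at most $C\{\log(2e|\mathcal G|/j)\}^{1/2}$ for all $j$, except with probability $2\sum_j(2e|\mathcal G|/j)^{-j}\le C/N$. Typically, therefore,

$$\max_{i\in\mathcal G}|\epsilon_i|\le C\sqrt{\log N},\qquad\sum_{i\in\mathcal G}(1+|\epsilon_i|)^{16\bar L}\le CN.\tag{S1}$$

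Through Lemma 9 we condition on a split and an error vector with these properties. The subjects are then independent.

Call a random vector or scalar $e$ *$h$-regular* if there is a typical event $\Omega$ such that, for every fixed unit vector $u$ and $1\le x\le cN$,

$$\Pr\big(\Omega\cap\{|u^{\mathrm T}e|>Ch\sqrt{x/N}\}\big)\le Ce^{-x}.$$

Regularity is preserved by sums of boundedly many terms, by fixed matrices of bounded norm, and by typically bounded random scalar factors. A vector is $h$-regular if its norm is typically at most a constant times the largest absolute value of boundedly many $h$-regular scalars. It suffices to verify regularity conditionally on a typical outcome of earlier batches.

A $1/2$-net shows that, for $h$-regular $e$ and a fixed set $J$ of size $o(N)$,

$$\Pr\big(\Omega\cap\{\|e_J\|_2>Ch\sqrt{(|J|+x)/N}\}\big)\le Ce^{-x},\qquad1\le x\le cN.\tag{S2}$$

Taking $x=2\log N$ for listed genes and $x=\log(pN)$ for the others shows that typically

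$$|e_j|\le Ch\lambda_j/\Lambda_2\quad\text{for all genes }j.\tag{S3}$$

**Lemma 1.** $M_f(v):=\mathrm E\widehat M_f(v)=\sum_k\pi_kf(\theta_k^{\mathrm T}\Sigma v,\Sigma v)$.

*Proof.* For a polynomial $\varphi$ and real $z$, a Gaussian change of measure gives

$$\mathrm E\big[\varphi(W)e^{zv^{\mathrm T}(W+\sqrt{-1}W')}\big]=\mathrm E\big[\varphi(W)e^{zv^{\mathrm T}W-z^2v^{\mathrm T}\Sigma v/2}\big]=\mathrm E\varphi(W+z\Sigma v).$$

Take $\varphi(w)=f(w^{\mathrm T}\theta_k+\epsilon_i,w)$, whose part of degree $r$ is $f(w^{\mathrm T}\theta_k,w)$, and compare coefficients of $z^r$. ∎

The next lemma is an elementary multiplier inequality; see [22] for general results.

**Lemma 2.** *Let $(g_i,V_i)$, $i\le N$, be independent pairs, where $g_i$ is scalar and either $V_i\sim N(0,\Sigma)$ or $V_i=1$. If $N^{-1}\sum_i\mathrm Eg_i^8\le h^8$, then $N^{-1}\sum_i(g_iV_i-\mathrm Eg_iV_i)$ is $h$-regular.*

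*Proof.* Scale so that $h=1$. By Chebyshev's inequality, $\Omega=\{\sum_ig_i^4\le2N\}$ is typical. Put $\zeta_i=u^{\mathrm T}V_i$, $b=\sqrt{N/x}$ and $g_i'=g_i1\{|g_i|\le b\}$. By Cauchy–Schwarz, $\sum_i\mathrm E|g_i'\zeta_i|^r\le Nb^{r-2}C^rr!$ for $r\ge2$. Bernstein's inequality bounds the centered sum of the $g_i'\zeta_i$ by $C(\sqrt{Nx}+bx)=2C\sqrt{Nx}$, except with probability $2e^{-x}$.

The remainder is at most $b^{-1}\sum_ig_i^2|\zeta_i|$, whose mean is at most $CN/b=C\sqrt{Nx}$. By Cauchy–Schwarz, the remainder obeys the same bound on $\Omega\cap\{\sum_i\zeta_i^2\le CN\}$. The last event fails with probability at most $e^{-N}$. ∎

**Lemma 3.** *There are constants $c_1,C_1>0$ such that, for large $\Lambda_2$, a batch typically satisfies, for all $u$ and $k$,*

$$c_1\|u\|_2-\tfrac12\|u\|_\lambda\le N^{-1}\sum_{i\in\mathcal T_k}|W_i^{\mathrm T}u|\le(u^{\mathrm T}\widehat\Sigma u)^{1/2}\le C_1\|u\|_2+\tfrac12\|u\|_\lambda.$$

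*Proof.* The middle inequality is Cauchy–Schwarz. For a fixed unit $u$, Gaussian concentration places both middle terms in $[c,C]$, except with probability $Ce^{-cN}$.

Let $J=I\cup S^{\mathrm p}$ and $t=\lfloor c'N/\log(pN)\rfloor$. Consider the unit spheres supported on $J$ and at most $t$ other coordinates. They have $\varepsilon$-nets of total log-cardinality at most $(|J|+t)\log(3/\varepsilon)+t\log(p+1)$. Choose $\varepsilon$ and then $c'$ small. A union bound and the triangle inequality give first the upper and then the lower constant bound on all these spheres.

For general $u$, order the coordinates outside $J$ by decreasing magnitude. Let $u^{(0)}$ retain $J$ and the first $t$ of them, and let $u^{(1)},u^{(2)},\dots$ retain successive blocks of $t$. Then

$$\sum_{b\ge1}\|u^{(b)}\|_2\le\|u_{J^c}\|_1/\sqrt t\le C\|u\|_\lambda/\Lambda_2.$$

Both middle terms are seminorms, so the claim follows. ∎

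**Lemma 4.** *The smallest-residual rule with the true coefficients misassigns subject $i$ with probability at most $C|\epsilon_i|/B$. For fixed $\theta_l'$ with $\max_l\|\theta_l'-\theta_l\|_2\le\delta$, the probability that the rule errs with the $\theta_l'$ but not with the $\theta_l$ is at most $C\delta/B$.*

*Proof.* Let $i\in\mathcal T_k$ and $l\ne k$. The difference of the two squared residuals is $\zeta(\zeta+2\epsilon_i)$, where $\zeta=W_i^{\mathrm T}(\theta_k-\theta_l)$ is normal with standard deviation at least $cB$. It is nonpositive only if $|\zeta|\le2|\epsilon_i|$, which proves the first claim.

Using the $\theta_l'$ adds to each factor a linear function of $W_i$ with standard deviation at most $C\delta$. Write it as $\beta\zeta+\zeta'$ with $\zeta'$ independent of $\zeta$. Then $|\beta|\le C\delta/B$, and we may assume $|\beta|\le1/2$. A factor $\zeta+b$ changes sign only if $\zeta$ lies between $-b$ and $-(b+\zeta')/(1+\beta)$. Since $xe^{-x^2/2}$ is bounded, this has probability at most $C|\beta|+C\,\mathrm E|\zeta'|/B\le C\delta/B$. Sum over $l$. ∎

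### S2 | The information-guided step

**Lemma 5.** *Put $t_k=v^{\mathrm T}\Sigma\theta_k$ for the selected $v$. Typically $\widehat B\asymp B$, $\widehat L=L$, and $|t_k-t_l|\ge cB$ for $k\ne l$. After renumbering, $\hat t_k-t_k$ is $B$-regular.*

*Proof.* By (S1) and Lemma 2 with $g_i=Y_i^2$, typically $\widehat B\asymp B$.

*Second moments.* Replace $Y_i^2$ in $\widehat M_{y^2}$ by $Y_i^21\{Y_i^2\le CB^2\log N\}$. By (S1), each term changes with probability at most $N^{-2}$. Typically none changes, and the mean at a unit vector changes by at most $CB^2/N$. For a fixed unit $u$ and $x\ge1$, Bernstein's inequality shows that the truncated statistic satisfies

$$|\widehat M_{y^2}(u)-M_{y^2}(u)|\le CB^2\big(\sqrt{x/N}+x\log N/N\big)\tag{S4}$$

except with probability $2e^{-x}$.

*The working set.* Put $a_k=(\Sigma\theta_k)_S$. We claim that typically $\|a_k-a_l\|_2\ge cB$ for $k\ne l$. Under Condition 5(i) this is immediate.

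Under Condition 5(ii), put $M_j=\sum_k\pi_k(\Sigma\theta_k)_j^2$, so that $\sum_jM_j\le CB^2$. By (S4) with $x=\log(pN)$, all the screening statistics are typically within $o(B^2/s)$ of the $M_j$. Fix $c'>0$. A gene with $M_j\ge c'B^2/s$ can be matched or outranked only by genes with $M_j\ge c'B^2/(2s)$. There are $O(s)=o(\sqrt N)$ of these, so the gene belongs to $S$.

Let $\delta=\theta_k-\theta_l$. On the support of $\delta$, which has at most $2s$ genes, $\Sigma\delta$ has norm at least $\|\delta\|_2/\kappa$. The genes of this support with $(\Sigma\delta)_j^2\ge\|\delta\|_2^2/(4s\kappa^2)$ therefore carry squared norm at least $\|\delta\|_2^2/(2\kappa^2)$. They have $M_j\ge cB^2/s$ and so lie in $S$. The claim follows.

*A separating direction.* By Lemma 1, the population matrix in Step 1(b) is $\sum_k\pi_ka_ka_k^{\mathrm T}$, of rank at most $\bar L$. Apply (S4) on a $1/4$-net with $x=3|S|+\log N$. Since $x\log N=o(N)$, the error in operator norm is typically $o(B^2)$. By Weyl's inequality, every unit $u$ supported on $S$ and orthogonal to the selected eigenvectors has $\sum_k\pi_k(u^{\mathrm T}a_k)^2=o(B^2)$. The projection of $a_k-a_l$ on their span thus has norm at least $cB$.

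Any $\bar L$ candidates in $\mathcal V$ have as coordinates a row-normalized Vandermonde matrix of full column rank, and only finitely many such matrices occur. Hence, for a small $c$, each pair has at most $\bar L-1$ candidates with $|v^{\mathrm T}(a_k-a_l)|<cB$. Since $(\bar L-1)\binom{\bar L}2<\bar L^3$, some candidate separates all pairs.

*Order and roots.* For each candidate and each $r<2\bar L$, Lemmas 1 and 2 show that $\widehat M_{y^r}(v)-\sum_k\pi_k(v^{\mathrm T}\Sigma\theta_k)^r$ is $B^r$-regular. All the determinants are therefore typically within $C\sqrt{\log N/N}$ of their population values. Those values vanish for $j>L$, and for $j=L$ they equal

$$\prod_k\pi_k\prod_{k<l}\{v^{\mathrm T}\Sigma(\theta_k-\theta_l)/\widehat B\}^2.$$

This product is at least $c$ for a separating candidate. So $\widehat L=L$, and the product is at least $c/2$ at the selected $v$. Its factors are bounded, which gives $|t_k-t_l|\ge cB$.

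With population moments, the polynomial in Step 1(c) is $\prod_k(z-t_k)$. After scaling by $\widehat B$, the linear system has a bounded inverse, and the roots are bounded and separated. The roots are therefore real, Lipschitz functions of the moments in a neighborhood of fixed size. Thus $|\hat t_k-t_k|$ is typically at most $CB$ times the largest scaled moment error over all candidates, and it is $B$-regular. ∎

### S3 | The information-incorporated step

**Lemma 6.** *Let $1\le h\le CB$. Suppose that the pilots depend only on earlier batches and typically satisfy $\max_k\|\bar\theta_k-\theta_k\|_2\le h/\kappa$. Put $\Delta_k=\theta_k-\tilde\theta_k$. Then typically $\|\Delta_k\|_2\le Ch$, and $\hat c_k-\Sigma\Delta_k$ is $h$-regular.*

*Proof. Calibration.* Put $z_k=v^{\mathrm T}\Sigma(\theta_k-\bar\theta_k)$, which lies in $[-h,h]$, and $\hat z_k=\hat t_k-v^{\mathrm T}\widehat\Sigma\bar\theta_k$. Put $\nu=v^{\mathrm T}\Sigma v$ and $\hat\nu=v^{\mathrm T}\widehat\Sigma v$. By Lemmas 2 and 5, $\hat z_k-z_k$ is $B$-regular and $\hat\nu-\nu$ is 1-regular. Typically $\hat\nu\ge c$, so $\|\Delta_k\|_2\le Ch$. Moreover,

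$$|v^{\mathrm T}\Sigma\Delta_k|=\big|z_k-[\hat z_k]_h\,\nu/\hat\nu\big|\le|\hat z_k-z_k|+Ch|\hat\nu-\nu|.$$

Hence $\eta=\max_k|v^{\mathrm T}\Sigma\Delta_k|/B$ is 1-regular. Typically $\eta=o(1)$ and $B\eta\le Ch$.

*Bias.* Condition on the batches used so far. Let $f$ and $g$ be $f_k$ and $g_k$ divided by $B^{2L-2}$; this does not change $\hat c_k$. Put $\varphi_j(u)=\prod_{l\ne k}\{u^{\mathrm T}\Sigma(\theta_j-\tilde\theta_l)/B\}^2$. By Lemma 1, $M_f=\sum_j\pi_j\varphi_j$ and

$$M_g(u)=(u^{\mathrm T}\Sigma\Delta_k)M_f(u)+R(u),\qquad R(u)=\sum_{j\ne k}\pi_j\,u^{\mathrm T}\Sigma(\theta_j-\theta_k)\,\varphi_j(u).$$

Evaluate all functions and gradients at $u=v$. Lemma 5 and $\eta=o(1)$ give $\varphi_k\ge c$. Hence $c\le M_f\le C$ and $\|\nabla M_f\|_2\le C$.

For $j\ne k$, the function $\varphi_j$ contains the factor $(u^{\mathrm T}\Sigma\Delta_j/B)^2$. Thus $\varphi_j\le C\eta^2$ and $\|\nabla\varphi_j\|_2\le C\eta h/B$, so $|R|+\|\nabla R\|_2\le Ch\eta$. It follows that $|M_g|+\|\nabla M_g\|_2\le Ch$ and

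$$\|\nabla(M_g/M_f)-\Sigma\Delta_k\|_2=\|\nabla(R/M_f)\|_2\le Ch\eta.$$

The bias is therefore $h$-regular.

*Fluctuation.* Let $i\in\mathcal T_j$. Whatever $j$ is, $g_k(Y_i,W_i)$ contains the factor $Y_i-W_i^{\mathrm T}\tilde\theta_j=W_i^{\mathrm T}\Delta_j+\epsilon_i$. Each fixed moment norm of this factor is at most $Ch(1+|\epsilon_i|)$. For each of the other $2L-2$ factors the bound is $CB(1+|\epsilon_i|)$.

The gradient of (2) is an average of scalar multiples of $W_i$ and $W_i'$. By Hölder's inequality, (S1) and Lemma 2, $\widehat M_g-M_g$ and its gradient are $h$-regular, while $\widehat M_f-M_f$ and its gradient are 1-regular. In particular, typically $\widehat M_f\ge c$ and $|\widehat M_g|\le Ch$. Finally,

$$\begin{aligned}\hat c_k-\nabla\frac{M_g}{M_f}={}&\frac{\nabla\widehat M_g-\nabla M_g}{\widehat M_f}-\frac{\widehat M_g}{\widehat M_f^2}(\nabla\widehat M_f-\nabla M_f)\\&+\Big(\frac1{\widehat M_f}-\frac1{M_f}\Big)\nabla M_g-\Big(\frac{\widehat M_g}{\widehat M_f^2}-\frac{M_g}{M_f^2}\Big)\nabla M_f,\end{aligned}$$

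and each of the four terms is $h$-regular. ∎

In Lemmas 7 and 9 we bound every point whose objective is no larger than that of a comparison point. This also proves that the minimizers exist.

**Lemma 7.** *Typically $\|\theta_k^{\mathrm a}-\theta_k\|_2=o(B)$ and $\|\theta_k^{\mathrm b}-\theta_k\|_2\le C_2$, where $C_2$ depends on neither $\Lambda_1$ nor $\Lambda_2$.*

*Proof.* Condition on batch 1. For large $\Lambda_1$, Lemma 6 applies to zero pilots with $h=\Lambda_1\widehat B$. Together with Lemma 2, it shows that $\nabla\mathcal L_{k,1}(\theta_k)=\widehat\Sigma\Delta_k-\hat c_k$ is $B$-regular. By (S2) and (S3), typically its imaging part has norm $o(B)$ and, for large $\Lambda_2$, its gene coordinates are at most $\widehat B\lambda_j/2$ in magnitude.

If the objective in Step 2(a) is no larger at $\theta_k+u$ than at $\theta_k$, then

$$\tfrac12u^{\mathrm T}\widehat\Sigma u+\tfrac12\widehat B\|u_{A^c}\|_\lambda\le\{\tfrac32\widehat B\varrho_0+o(B)\}\|u\|_2=o(B)\|u\|_2.$$

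Hence $\|u\|_\lambda=o(1)\|u\|_2$. Lemma 3 gives $u^{\mathrm T}\widehat\Sigma u\ge c\|u\|_2^2$, so $\|u\|_2=o(B)$.

Let $O$ be the set of misassigned subjects in batch 7. By Lemma 4, (S1) and Hoeffding's inequality, typically $|O|/N\le C/B+o(1)$, with $C$ free of $\Lambda_1$. The point $\theta_k$ is feasible in Step 2(b). Comparing objectives with $u=\theta_k^{\mathrm b}-\theta_k$ gives

$$\frac1N\sum_{i\in\mathcal T_k}|W_i^{\mathrm T}u|-\frac1N\sum_{i\in O}|W_i^{\mathrm T}u|+\|u_{A^c}\|_\lambda\le\frac2N\sum_i|\epsilon_i|+\|u_A\|_\lambda.$$

The average over $O$ is at most $(|O|/N)^{1/2}(u^{\mathrm T}\widehat\Sigma u)^{1/2}$. Lemma 3 and (S1) now yield

$$\{c_1-C_1(|O|/N)^{1/2}-2\varrho_0\}\|u\|_2\le C.$$

If $B$ exceeds a suitable constant $B_0$, this gives $\|u\|_2\le2C/c_1$. Otherwise the constraint gives $\|u\|_2\le2\widehat B\le CB_0$. None of these constants involves $\Lambda_1$ or $\Lambda_2$. ∎

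Take $\Lambda_1\ge\kappa C_2$, so that Lemma 6 applies in Step 2(c). For that step write $\Delta=\Delta_k$, $\hat c=\hat c_k$ and $e=\hat c-\Sigma\Delta$. Then $e$ is 1-regular, and by (S2), typically $\|\Delta\|_2+\|\hat c_A\|_2\le C$. Let $\omega=1-|A|/N$. Let $\theta^\circ$ minimize $\mathcal L_{k,\omega}$ over vectors supported on $A$, and put $G=\nabla\mathcal L_{k,\omega}(\theta^\circ)$, so that $G_A=0$.

**Lemma 8.** *Both $\theta^\circ-\theta_k$ and $G$ are 1-regular.*

*Proof.* Put $\Gamma=\Sigma_{AA}^{-1}\Sigma_{A\cdot}$ and $\Sigma^\perp=\Sigma-\Sigma_{\cdot A}\Gamma$, and define $\widehat\Gamma$ and $\widehat\Sigma^\perp$ likewise from batch 10. For fixed nonzero $y$ and $z$, normal regression theory [23, Section 3.2] gives three facts:

- $N\,y^{\mathrm T}\Sigma_{AA}^{-1}y\,/\,y^{\mathrm T}\widehat\Sigma_{AA}^{-1}y\sim\chi^2_{N-|A|+1}$.
- $N\,z^{\mathrm T}\widehat\Sigma^\perp z\sim(z^{\mathrm T}\Sigma^\perp z)\,\chi^2_{N-|A|}$.
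- Given the features in $A$, the variable $y^{\mathrm T}(\widehat\Gamma-\Gamma)z$ is centered normal with variance $(z^{\mathrm T}\Sigma^\perp z)(y^{\mathrm T}\widehat\Sigma_{AA}^{-1}y)/N$.

By normal and chi-square tail bounds and polarization, each of the matrices $\omega\widehat\Sigma_{AA}^{-1}-\Sigma_{AA}^{-1}$, $\widehat\Sigma^\perp-\omega\Sigma^\perp$, $\widehat\Gamma-\Gamma$ and $(\widehat\Gamma-\Gamma)^{\mathrm T}$ maps a fixed bounded vector to a 1-regular vector. Solving the normal equations gives

$$\begin{aligned}(\theta^\circ-\theta_k)_A&=\Sigma_{AA}^{-1}e_A+(\omega\widehat\Sigma_{AA}^{-1}-\Sigma_{AA}^{-1})\hat c_A-(\widehat\Gamma-\Gamma)\Delta,\\G&=\omega(\Gamma^{\mathrm T}e_A-e)+\omega(\widehat\Gamma-\Gamma)^{\mathrm T}\hat c_A+(\widehat\Sigma^\perp-\omega\Sigma^\perp)\Delta.\end{aligned}$$

Since $(\hat c,\Delta)$ is independent of batch 10, every term is 1-regular. ∎

**Lemma 9.** *Typically Step 2(c) returns $\theta^\circ$, and the gene support of $\theta^\circ$ is $\mathcal A_k$.*

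*Proof.* By (S3), for large $\Lambda_2$ we typically have $|G_j|,|e_j|,|\theta_j^\circ-\theta_{kj}|\le\lambda_j/4$ for all genes. Thus $|\theta_j^\circ|\ge2\Lambda_1\lambda_j$ on $\mathcal A_k$. Using (S2) for $e_I$, we also have $|\hat c^{\mathrm T}u|\le C\|u\|_2+\|u\|_\lambda$ for all $u$.

For $F\supset I$, put $\varrho=\varrho(F)=(\sum_{j\in F\triangle A}\lambda_j^2)^{1/2}$ and $E=(A\cup F)^c$. Initially $\varrho=\varrho_0$. Suppose that $\varrho\le\varrho_0$. Since $\lambda_j^2\ge1/N$ for every gene, $\big||F|-|A|\big|/N\le\varrho^2$. If the current objective is no larger at $\theta^\circ+u$ than at $\theta^\circ$, then

$$\tfrac12u^{\mathrm T}\widehat\Sigma u+\tfrac34\|u_E\|_\lambda\le\varrho\|u\|_2+\varrho^2(C\|u\|_2+\|u\|_\lambda).$$

Because $\|u\|_\lambda\le\|u_E\|_\lambda+2\varrho_0\|u\|_2$ and $\varrho_0=o(1)$, this implies

$$u^{\mathrm T}\widehat\Sigma u+\|u_E\|_\lambda\le4\varrho\|u\|_2.$$

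Hence $\|u\|_\lambda\le6\varrho_0\|u\|_2$, and Lemma 3 gives $\|u\|_2\le16\varrho/c_1^2$.

Let $F'$ be the updated set. Every $j\in F'\triangle A$ has $|u_j|\ge\Lambda_1\lambda_j$. Therefore $\varrho(F')\le\|u\|_2/\Lambda_1\le\varrho/2$ when $\Lambda_1\ge32/c_1^2$. After $\lceil\log_2N\rceil$ updates, $\varrho<N^{-1/2}$, which forces $F=A$. In the last minimization $\varrho=0$, so $u=0$. ∎

### S4 | Proof of Theorem 1

Over all subgroups and both runs, the typical events fail with total probability at most $CK_2/T_{\min}\to0$. Lemma 5 gives part 3, and Lemma 9 gives part 2.

Apply (S2) to $\theta^\circ-\theta_k$ with $J=A$ and $x=\log K_2+x_0$ for a fixed $x_0\ge1$, and take a union bound over $k$. In both runs, $\max_k\|\hat\theta_k-\theta_k\|_2\le C\sqrt{x_0}\,\psi_n$ with probability at least $1-Ce^{-x_0}-o(1)$. This proves part 1. Since $\psi_n\to0$ and contrasts have norm at least $\rho$, the two runs are matched correctly on this event.

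Given the split and the errors, $W_i$ is independent of the run used to assign subject $i$. A rough subgroup with $L\ge2$ has $d_n\le2B$, and one with $L=1$ has no misassignment. By Lemma 4, $\mathrm E|\mathcal E^*|\le Cn/d_n$.

Now count the subjects whose assigning run obeys the error bound above, who are misassigned by that run, and who are not in $\mathcal E^*$. By Lemma 4, their expected number is at most $C\sqrt{x_0}\,n\psi_n/d_n$. Markov's inequality gives both bounds in part 4. If $d_n\gg n$, the integer $|\widehat{\mathcal E}|$ is $o_p(1)$, so it is zero with probability tending to one. ∎

### S5 | Proof of Theorem 2

*Part 1.* Take $|S^{\mathrm p}|=s$. In the base model, all imaging coefficients vanish and each rough subgroup has gene coefficients $\pm2\cdot1_{S^{\mathrm p}}$. A maximal $1/4$-separated subset of the unit ball of $\mathbb R^{q+s}$ that contains zero has at least $4^{q+s}$ points. For each nonzero point $u$ and each rough subgroup, perturb the imaging coefficients and the positive gene coefficients of that subgroup jointly by $\varepsilon u$, where $\varepsilon\le1$.

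These $M\ge K_1(4^{q+s}-1)\ge15$ models satisfy the stated conditions with $\bar L=2$ and $\rho=1/2$. They are $\varepsilon/4$ apart in the loss, and each has Kullback–Leibler divergence at most $T_{\min}\varepsilon^2$ from the base model. Take $T_{\min}\varepsilon^2=(1/5)\log\{K_1(4^{q+s}-1)\}$, so that $\varepsilon\asymp\psi_n$. By Fano's inequality, the loss is at least $\varepsilon/8$ at some model with probability at least $1-1/5-\log2/\log15>1/2$.

*Part 2.* Reveal the first membership as well. Recovering the partition then requires solving $n-1$ independent binary tests. With $\zeta\sim N(0,1)$, each has Bayes error

$$\mathrm E\,\Phi(-d_n|\zeta|/2)\ge\Phi(-1/2)\Pr(|\zeta|\le1/d_n)\ge c/d_n.$$

The optimal success probability is the product of the individual ones.

*Part 3.* Let $O_i=(Y_i,X_i,Z_{i1})$, let $h_r$ be the orthonormal Hermite polynomials, and put $a_r(O_i)=\mathrm E\{h_r(u^{\mathrm T}Z_i)\mid O_i,u\}$. Neither $a_r$ nor the law of $O_i$ depends on $u$. Jensen's inequality gives $\mathrm Ea_r^2\le1$. Conditioning on the membership gives

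$$a_1=\tfrac12\{Y\tanh(\rho_nYZ_1/2)-\rho_nZ_1\},\qquad\text{so}\quad\mathrm Ea_1^2\le C\rho_n^2.$$

Given $u$, the component of the unlisted genes orthogonal to $u$ is standard normal and independent of $(O_i,u^{\mathrm T}Z_i)$. Hence

$$\mathrm E_{\mathbb P}f=\mathrm E_{\mathbb Q}\Big[f\;\mathrm E_u\sum_{r_1+\dots+r_n\le D}\ \prod_ia_{r_i}(O_i)h_{r_i}(u^{\mathrm T}Z_i)\Big].$$

Let $u'$ be an independent copy of $u$. Under $\mathbb Q$ and given $u,u'$, we have $\mathrm E\{h_r(u^{\mathrm T}Z)h_{r'}(u'^{\mathrm T}Z)\}=(u^{\mathrm T}u')^r1\{r=r'\}$. Writing $[z^t]$ for the coefficient of $z^t$, Cauchy–Schwarz gives

$$(\mathrm E_{\mathbb P}f-\mathrm E_{\mathbb Q}f)^2\le\mathrm{Var}_{\mathbb Q}f\ \sum_{t=1}^D\mathrm E(u^{\mathrm T}u')^t\,[z^t]\Big(\sum_r\mathrm Ea_r^2\,z^r\Big)^n.$$

At $z_0=\frac12\min\{(n\rho_n^2)^{-1},n^{-1/2}\}$, the $n$th power is at most $(1+C\rho_n^2z_0+2z_0^2)^n\le C$. Its $t$th coefficient is therefore at most $Cz_0^{-t}$.

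The overlap $s\,u^{\mathrm T}u'$ is hypergeometric, with $r$th factorial moment at most $\{s^2/(p-1)\}^r\le1$. Its $t$th moment is at most the $t$th Bell number, and hence at most $t^t$. The sum is thus at most $C\sum_{t\ge1}\{D/(sz_0)\}^t=o(1)$. ∎

### S6 | Proof of Proposition 1

We follow the local argument of [1], adding an identity for nested projections. Let $\Pi_1$ and $\Pi_0$ be the hat matrices of the larger and smaller least squares fits. Since $\Pi_0\Pi_1=\Pi_0$,

$$\Pi_0\{(1-\tau)Y+\tau\Pi_1Y\}=\Pi_0Y.$$

The residual vectors $r$ in $Q_1$ and $Q_2$ are therefore $\epsilon-\Pi_1\epsilon$ and $(1-\tau)(\epsilon-\Pi_0\epsilon)+\tau(\Pi_1-\Pi_0)\epsilon$. Each is orthogonal to its model space and is the image of $\epsilon$ under a matrix of norm at most one. By Condition 2 and union bounds, with probability tending to one,

$$\Big|\sum_{i\in\mathcal T_k}r_iZ_{ij}\Big|\le\frac{\mu_1|\mathcal T_k|}2\ \text{ for all }k,j,\qquad\max_i|r_i|\,\|Z_i\|_2\le\frac{\mu_2T_{\min}}4.\tag{S5}$$

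In either fit, $\hat\theta_k-\theta_k$ is linear in $\epsilon$, and the eigenvalue assumption gives $cT_{\min}\|\hat\theta_k-\theta_k\|_2^2\le\|\epsilon\|_2^2$. The linear map thus has norm at most $CT_{\min}^{-1/2}$. Condition 2 and a net give the rate $\psi_n$ for the smaller fit. For both fits, union bounds show that all gene coordinate errors are $o_p(\mu_1)$, and that all errors along the directions of the true contrasts are $o_p(d_n)$. With probability tending to one, the fitted active effects exceed $a\mu_1$ in magnitude and the fitted contrasts exceed $a\mu_2$ in norm. Their penalties are then locally constant.

Perturb $\beta$ within its constraint and each $\gamma_i$ by $h_i$. Let $\bar h_k$ be the mean of the $h_i$ over $\mathcal T_k$, and let $J_k$ be the set of genes excluded from the fit in $\mathcal T_k$. By convexity, orthogonality and (S5), the squared loss decreases by at most

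$$\sum_k|\mathcal T_k|\Big\{\frac{\mu_1}2\sum_{j\in J_k}|\bar h_{kj}|+\frac{\mu_2}4\sum_{i\in\mathcal T_k}\|h_i-\bar h_k\|_2\Big\}.$$

For small $t$, $P(t;\mu)\ge\mu t/2$. Within $\mathcal T_k$,

$$\sum_i|h_{ij}|\ge|\mathcal T_k||\bar h_{kj}|,\qquad\sum_{i<l}\|h_i-h_l\|_2\ge\frac{|\mathcal T_k|}2\sum_i\|h_i-\bar h_k\|_2.$$

For small perturbations, the penalties therefore increase by at least as much as the loss decreases. Each fit is a local minimizer of its objective. ∎
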